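\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Policy Suboptimality from Score and Value Residuals:\\ An Elementary Proof for Relaxed Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

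\begin{abstract}
We give a short, self-contained proof of the residual estimate of Feng and Wang for entropy-regularized control, which bounds the loss of a learned policy by its policy-evaluation residual and its score residual. The original proof quotes the Bakry--\'Emery logarithmic Sobolev inequality. We obtain that inequality, with its sharp constant, by integrating out one control coordinate at a time. Each step is an explicit substitution in an integral over an interval, followed by $1+z\leq e^z$. No semigroup, transport map, Pr\'ekopa--Leindler inequality or smoothing argument is used. It\^o's formula then gives the suboptimality bound. The original proof also applies a verification condition to an optimal policy. We state a weaker condition that suffices, and show in the linear-quadratic class that it cannot be omitted.
\end{abstract}
\noindent\textbf{Keywords.} Relaxed control; Hamilton--Jacobi--Bellman equation; Score residual; Logarithmic Sobolev inequality; Verification.

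\section{Introduction}\label{sec:intro}
Entropy-regularized relaxed control is a standard model of exploration in continuous-time reinforcement learning \citep{wang2020}. Exact policy iteration converges for such problems \citep{huang2025,ma2024}, but a numerical scheme returns only an approximate value function (the critic) and an approximate policy (the actor). One then needs to bound the loss of the actor by quantities that can be computed from this pair. In discrete time, bounds in terms of Bellman residuals are classical \citep{williams1993}. In continuous time, \citet{zhao2023} and \citet{sethi2024} prove performance-difference formulas, and \citet{jiao2026} control a finite-horizon iteration by evaluation residuals and Kullback--Leibler errors. \citet[Proposition 6]{feng2026} bound the loss by the policy-evaluation residual and the mean square of a score residual, neither of which requires a Gibbs normalizing constant. That proposition is the main guarantee for their score-Hamiltonian iteration, and it is the result we reprove.

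A second body of work supplies the difficult step of this estimate, the logarithmic Sobolev inequality for strongly log-concave laws. It is due to \citet{gross1975} for Gaussian laws and to \citet{bakry1985} in general, and \citet{feng2026} quote it. Later proofs use the Pr\'ekopa--Leindler inequality \citep{bobkov2000,gentil2008} or optimal transport \citep{otto2000,caffarelli2000,cordero2002}. Part (ii) of the residual estimate is this inequality in control notation, so a complete proof must include it, and this is where we simplify.

Our starting point is that strong concavity bounds the Hamiltonian above by a family of affine functions, whose slopes are proportional to the scores of the actor. A bound of this form survives when one control coordinate is integrated out. When no coordinate is left, it is the required inequality between the residuals. The two-point expression behind this bound, and its behavior under marginals, appear in \citet{klartag2014}, which is the closest earlier work and proceeds by constructing the Knothe transport map. We use instead a substitution given by one antiderivative. Its choice is borrowed from the Alexandrov--Bakelman--Pucci (ABP) method of \citet{cabre2008} and \citet{brendle2022}. The contribution is the combination, in which neither the transport map of the first method nor the elliptic theory of the second is needed. The inequalities themselves are known, and the remaining steps, the Gibbs variational identity and It\^o's formula, are the standard ones also used by \citet{feng2026}.

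We recover all three parts of the estimate with the same constants. One hypothesis needs care. \citet{feng2026} list their transversality and integrability conditions along the learned policy, while their proof also uses them along an optimal policy. If they are imposed along the learned policy alone, the bound is false. We prove it under a condition weaker than the one their proof uses, which does not require an optimal policy to exist.

Section \ref{sec:setting} fixes the control problem and the residuals. Section \ref{sec:proof} contains the whole proof and compares it with earlier ones. Section \ref{sec:LQ} gives a linear-quadratic model in which the bound is attained, and in which it fails without the verification condition.

\section{The control problem and its residuals}\label{sec:setting}
The state takes values in $\R^d$, the control takes values in $U=\R^n$, and $W$ is a $d$-dimensional Brownian motion. The drift $b$, the diffusion matrix $\sigma$ and the reward $f$ are functions of $(x,u)\in\R^d\times U$. We fix a discount rate $\beta>0$ and an entropy weight $\lambda>0$, and write $\|\cdot\|_\infty$ for the supremum norm on $\R^d$.

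\subsection{Relaxed controls}
A policy $\pi$ is a jointly measurable family of probability densities $\pi_t(y,\cdot)$ on $U$, indexed by $t\geq0$ and $y\in\R^d$. Its state process solves
\begin{equation}\label{eq:state}
dX_t=\bar b_t\,dt+\bar\sigma_t\,dW_t,\qquad X_0=x,
\end{equation}
where $\bar b_t$ is the average of $b(X_t,\cdot)$ under $\pi_t(X_t,\cdot)$, and $\bar\sigma_t$ is the symmetric nonnegative square root of the average of $\sigma\sigma^\top(X_t,\cdot)$. Its running reward and payoff are
\[
r_t=\int_U\big(f(X_t,u)-\lambda\ln\pi_t(X_t,u)\big)\pi_t(X_t,u)\,du,\qquad
J(x,\pi)=\E\int_0^\infty e^{-\beta t}r_t\,dt.
\]

\begin{definition}[\citealp{feng2026}, Definition 1]\label{def:admissible}
A policy is admissible at $x$, written $\pi\in\cU(x)$, if the integrals over $U$ above converge absolutely at every time and state, \eqref{eq:state} has a unique nonexplosive strong solution, and
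\[
\E\int_0^T\big(|\bar b_t|^2+\tr[\bar\sigma_t\bar\sigma_t^\top]\big)dt<\infty\quad\text{for all }T>0,\qquad
\E\int_0^\infty e^{-\beta t}|r_t|\,dt<\infty.
\]
The value function is $V(x)=\sup_{\pi\in\cU(x)}J(x,\pi)$.
\end{definition}

\subsection{Actor and critic residuals}
Fix a critic $v_\theta:\R^d\to\R$ and an actor $\pi_\phi$, which is a policy that does not depend on time. How they are parametrized plays no role. The Hamiltonian of the critic, its Gibbs law and the score residual are
\[
\begin{gathered}
\bH_\theta(x,u)=f(x,u)+b(x,u)\cdot\nabla v_\theta(x)+\tfrac12\tr\big[\sigma\sigma^\top(x,u)\nabla^2v_\theta(x)\big],\\
\Gamma[v_\theta](x,u)=\frac{e^{\bH_\theta(x,u)/\lambda}}{Z_\theta(x)},\qquad
Z_\theta(x)=\int_Ue^{\bH_\theta(x,u)/\lambda}du,\qquad
\bV=\nabla_u\bH_\theta-\lambda\nabla_u\ln\pi_\phi.
\end{gathered}
\]
We use only the following consequences of the standing hypotheses of \citet{feng2026}.

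\begin{assumption}\label{assumption}
The functions $f,b,\sigma,v_\theta$ are $C^2$, and for every $x\in\R^d$:
\begin{enumerate}
\item[(i)] $Z_\theta(x)<\infty$;
\item[(ii)] $\pi_\phi(x,\cdot)$ is positive and $C^1$, and $\int_U\big(|\bH_\theta|+|\ln\pi_\phi|+|\bV|^2\big)\pi_\phi\,du<\infty$.
\end{enumerate}
\end{assumption}

The actor, critic and Hamilton--Jacobi--Bellman (HJB) residuals are the functions of $x$ given by
\begin{equation}\label{eq:residuals}
\cA=\int_U|\bV|^2\pi_\phi\,du,\qquad
\cE=\int_U(\bH_\theta-\lambda\ln\pi_\phi)\pi_\phi\,du-\beta v_\theta,\qquad
\cR=\lambda\ln Z_\theta-\beta v_\theta.
\end{equation}
The relaxed HJB equation for $v_\theta$ is $\cR=0$.

\begin{definition}\label{def:verification}
Let $\cU_\theta(x)$ be the set of $\pi\in\cU(x)$ whose state process satisfies
\begin{enumerate}
\item[(a)] $e^{-\beta T}\E[v_\theta(X_T)]\to0$ as $T\to\infty$;
\item[(b)] $\E\int_0^Te^{-2\beta t}|\bar\sigma_t^\top\nabla v_\theta(X_t)|^2dt<\infty$ for all $T>0$.
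\end{enumerate}
The verification condition at $x$ is
\begin{equation}\label{eq:verification}
\pi_\phi\in\cU_\theta(x)\qquad\text{and}\qquad V(x)=\sup_{\pi\in\cU_\theta(x)}J(x,\pi).
\end{equation}
\end{definition}

Condition \eqref{eq:verification} holds if the actor is admissible and (a) and (b) hold along the actor and along an optimal policy. This is the situation in the proof of \citet[Proposition 6]{feng2026}. Their further condition (c), the integrability of the residuals, will not be needed.

\section{Residual analysis by one-dimensional substitutions}\label{sec:proof}
We first prove a lemma of calculus, which involves no convexity, and then deduce the estimate.

\subsection{Integrating out the control}
\begin{lemma}\label{lemma:main}
Let $p$ be a positive $C^1$ probability density on $\R^n$. Let $q\geq0$ be continuous, and let $a$ be continuous and integrable. If
\begin{equation}\label{eq:tangent}
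q(y)\leq p(u)\exp\left(\frac{a(u)+\nabla p(u)\cdot(y-u)}{p(u)}\right)\qquad\text{for all }u,y,
\end{equation}
then $\int_{\R^n}q\leq\exp\big(\int_{\R^n}a\big)$.
\end{lemma}

\begin{proof}
Fix $R>0$. For a function $g$ on $\R^k=\R^{k-1}\times\R$, put $\hat g(u)=\int_{-R}^Rg(u,t)\,dt$. This operation preserves positivity, nonnegativity, continuity and the class $C^1$, and it commutes with $\nabla_u$. We claim that if $(p,q,a)$ has the stated signs and regularity and satisfies \eqref{eq:tangent} on $\R^k$, then $(\hat p,\hat q,\hat a)$ satisfies \eqref{eq:tangent} on $\R^{k-1}$. On $\R^0$, functions are numbers and the gradient term is absent.

Fix $u,y\in\R^{k-1}$ and define
\[
c=\frac{\hat a(u)+\nabla\hat p(u)\cdot(y-u)}{\hat p(u)},\qquad
w(t)=\frac1{p(u,t)}\int_{-R}^t\big[cp-a-\nabla_up\cdot(y-u)\big](u,s)\,ds.
\]
Then $w$ is $C^1$, $w(-R)=0$, and $w(R)=0$ by the choice of $c$. Differentiating $pw$ in $t$ gives
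\[
a+\nabla_up\cdot(y-u)+w\,\partial_tp=(c-w')\,p\qquad\text{at }(u,t).
\]
Hence \eqref{eq:tangent}, at the points $(u,t)$ and $(y,t+w(t))$, reads $q(y,t+w(t))\leq p(u,t)e^{c-w'(t)}$. Since $q\geq0$ and $1+w'\leq e^{w'}$,
\begin{equation}\label{eq:substitution}
\hat q(y)=\int_{-R}^Rq\big(y,t+w(t)\big)\big(1+w'(t)\big)\,dt\leq e^c\,\hat p(u).
\end{equation}
The equality is the chain rule for an antiderivative of $q(y,\cdot)$, together with $w(\pm R)=0$. It does not require $t+w(t)$ to be monotone or to stay in $[-R,R]$. This proves the claim.

Applying the claim $n$ times gives, for the cube $C=[-R,R]^n$,
\[
\int_Cq\leq\Big(\int_Cp\Big)\exp\Big(\int_Ca\Big/\int_Cp\Big).
\]
Let $R\to\infty$.
\end{proof}

\subsection{The residual estimate}
\begin{theorem}[\citealp{feng2026}, Proposition 6]\label{thm:main}
Let Assumption \ref{assumption} hold and let $x\in\R^d$.

(i) At the state $x$,
\begin{equation}\label{eq:decomposition}
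\cR=\cE+\lambda\,\KL(\pi_\phi\|\Gamma[v_\theta]).
\end{equation}
Moreover, $\cA(x)=\cE(x)=0$ if and only if $v_\theta$ solves the HJB equation at $x$ and $\pi_\phi(x,\cdot)=\Gamma[v_\theta](x,\cdot)$, the density that maximizes the entropy-regularized Hamiltonian. The same equivalence therefore holds $\rho$-a.e.\ for any sampling law $\rho$.

(ii) If $-\nabla^2_{uu}\bH_\theta(x,u)\succeq\mu(x)I$ for all $u$, with $\mu(x)>0$, then at $x$
\begin{equation}\label{eq:LSI}
\lambda\,\KL(\pi_\phi\|\Gamma[v_\theta])\leq\frac{\cA}{2\mu(x)}.
\end{equation}

(iii) Under the verification condition \eqref{eq:verification},
\begin{equation}\label{eq:span}
0\leq V(x)-J(x,\pi_\phi)\leq\frac{\sup\cR-\inf\cE}{\beta}.
\end{equation}
In particular, $\pi_\phi$ is optimal at $x$ if $\cA\equiv\cE\equiv0$. If also the hypothesis of (ii) holds at every state and $\mu_*=\inf\mu>0$, then
\begin{equation}\label{eq:suboptimality}
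0\leq V(x)-J(x,\pi_\phi)\leq\frac2\beta\|\cE\|_\infty+\frac1{2\beta\mu_*}\|\cA\|_\infty.
\end{equation}
\end{theorem}

\begin{proof}
In (i) and (ii) we omit $x$ from the notation.

(i) Since $\bH_\theta=\lambda\ln Z_\theta+\lambda\ln\Gamma[v_\theta]$, every density $\nu$ that integrates $|\bH_\theta|$ and $|\ln\nu|$ satisfies
\begin{equation}\label{eq:gibbs}
\int_U(\bH_\theta-\lambda\ln\nu)\nu\,du-\beta v_\theta=\cR-\lambda\,\KL(\nu\|\Gamma[v_\theta])\leq\cR,
\end{equation}
with equality exactly for $\nu=\Gamma[v_\theta]$. The case $\nu=\pi_\phi$ is \eqref{eq:decomposition}. The field $\bV=-\lambda\nabla_u\ln(\pi_\phi/\Gamma[v_\theta])$ is continuous and $\pi_\phi>0$. Thus $\cA=0$ means that the ratio of the two densities is constant, that is, $\pi_\phi=\Gamma[v_\theta]$. In that case $\cR=\cE$, which gives the equivalence.

(ii) By Taylor's formula and the inequality $\bV\cdot z-\frac\mu2|z|^2\leq|\bV|^2/(2\mu)$, for all $u,y\in U$,
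\[
\begin{aligned}
\bH_\theta(y)&\leq\bH_\theta(u)+\big(\bV(u)+\lambda\nabla\ln\pi_\phi(u)\big)\cdot(y-u)-\frac\mu2|y-u|^2\\
&\leq\bH_\theta(u)+\frac{|\bV(u)|^2}{2\mu}+\lambda\nabla\ln\pi_\phi(u)\cdot(y-u).
\end{aligned}
\]
Dividing by $\lambda$ and exponentiating, we obtain \eqref{eq:tangent} with
\[
p=\pi_\phi,\qquad q=e^{\bH_\theta/\lambda},\qquad
a=\frac{\pi_\phi}\lambda\Big(\bH_\theta-\lambda\ln\pi_\phi+\frac{|\bV|^2}{2\mu}\Big).
\]
By Assumption \ref{assumption}, $a$ is continuous and integrable. Lemma \ref{lemma:main} gives $\lambda\ln Z_\theta\leq\lambda\int a$, which is
\begin{equation}\label{eq:R-E-A}
\cR\leq\cE+\frac{\cA}{2\mu}.
\end{equation}
By \eqref{eq:decomposition}, this is \eqref{eq:LSI}.

(iii) The lower bound holds because $\pi_\phi$ is admissible. For the upper bound we may assume that $\sup\cR$ and $\inf\cE$ are finite. Given $\pi\in\cU(x)$, let $\delta_t$ be the left side of \eqref{eq:gibbs} at the state $X_t$ with $\nu=\pi_t(X_t,\cdot)$. Then $\delta_t\leq\sup\cR$, and for $\pi=\pi_\phi$ we have $\delta_t=\cE(X_t)\geq\inf\cE$. It\^o's formula gives
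\begin{equation}\label{eq:ito}
e^{-\beta T}v_\theta(X_T)+\int_0^Te^{-\beta t}r_t\,dt=v_\theta(x)+\int_0^Te^{-\beta t}\delta_t\,dt+M_T,
\end{equation}
where $M_T=\int_0^Te^{-\beta t}\nabla v_\theta(X_t)^\top\bar\sigma_t\,dW_t$. If $\pi\in\cU_\theta(x)$, then $\E M_T=0$ by (b). Insert the bounds on $\delta_t$, take expectations and let $T\to\infty$. By (a) and dominated convergence,
\begin{equation}\label{eq:two-sided}
J(x,\pi)\leq v_\theta(x)+\frac{\sup\cR}\beta\quad\text{for }\pi\in\cU_\theta(x),\qquad
J(x,\pi_\phi)\geq v_\theta(x)+\frac{\inf\cE}\beta.
\end{equation}
Subtracting and taking the supremum over $\pi$ proves \eqref{eq:span}. If $\cA\equiv\cE\equiv0$, then $\cR\equiv0$ by (i), so $\pi_\phi$ is optimal. Finally, \eqref{eq:R-E-A} gives $\sup\cR-\inf\cE\leq2\|\cE\|_\infty+\|\cA\|_\infty/(2\mu_*)$, and \eqref{eq:suboptimality} follows.
\end{proof}

\paragraph{Variants of the hypotheses.}
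The proof of (iii) evaluates the residuals only along state processes. The suprema and infima may therefore be taken $\rho$-essentially whenever, for each policy in $\cU_\theta(x)$, the state spends zero expected time in $\rho$-null sets. In that case, under \eqref{eq:verification}, residuals that vanish $\rho$-a.e.\ already make the actor optimal.

If $v_\theta$ is bounded below, the second half of \eqref{eq:verification} can be dropped. Indeed, for any $\pi\in\cU(x)$, \eqref{eq:ito} bounds the local martingale $M$ below by a constant minus the integrable variable $\int_0^\infty e^{-\beta t}|r_t|\,dt$. Fatou's lemma gives $\E M_T\leq0$, and the first inequality in \eqref{eq:two-sided} follows from $v_\theta(X_T)\geq\inf v_\theta$.

\paragraph{Relation to semigroup, convexity and transport proofs.}
The proof of \citet{feng2026} becomes self-contained once a proof of \eqref{eq:LSI} is added. The argument of \citet{bakry1985} differentiates the entropy twice along the Langevin semigroup. One has to construct the semigroup, justify the differentiations and prove convergence to equilibrium. \citet{bobkov2000} and \citet{gentil2008} start from the Pr\'ekopa--Leindler inequality, whose usual proof is already an induction on the dimension. They then expand a supremum convolution to first order for a restricted class of test functions, and extend the result by approximation. \citet{otto2000} and \citet{cordero2002} use the Brenier map and its Jacobian equation. The contraction theorem of \citet{caffarelli2000} uses a second-derivative estimate for the same equation, and reduces the problem to the Gaussian inequality. Lemma \ref{lemma:main} takes the place of each of these chains of results, and it applies directly to every actor allowed by Assumption \ref{assumption}.

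\paragraph{Relation to the Knothe map and the ABP method.}
Lemma \ref{lemma:main} is an infinitesimal Pr\'ekopa--Leindler inequality, and versions of it are in \citet{gentil2008} and \citet{klartag2014}. For $q>0$, condition \eqref{eq:tangent} says that $a(u)$ dominates
\[
p(u)\ln\frac{q(y)}{p(u)}-\nabla p(u)\cdot(y-u),
\]
which is expression (5) of \citet{klartag2014}. His Lemma 2.2 and Section 3 estimate it on a cube, and that argument would also prove our lemma. It inverts conditional distribution functions, assembles the resulting monotone maps into the Knothe map, and integrates along this map. In \eqref{eq:substitution} nothing is inverted and nothing is assembled: $w$ is an explicit integral, used for one pair $(u,y)$ and then discarded.

The function $w$ solves a linear equation chosen to make an exponent constant, as in the ABP proof of \citet{brendle2022}. In several variables that method requires the solvability and regularity of a Neumann problem, a contact-set argument and the area formula. In one variable the problem is solved by an antiderivative, and the chain rule replaces the other two tools. Because \eqref{eq:tangent} survives integration, one variable is enough.

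\section{Sharpness in the linear-quadratic class}\label{sec:LQ}
One scalar model shows both that the coefficient of the actor residual in \eqref{eq:suboptimality} is optimal and that conditions along the actor alone do not suffice. Let $d=n=1$, $\beta=1$, and
\begin{equation}\label{eq:LQ}
b(x,u)=x+u,\qquad\sigma=1,\qquad f(x,u)=-\frac{u^2}2-\kappa,\qquad
\kappa=\lambda\ln\int_\R e^{-u^2/(2\lambda)}du.
\end{equation}
The running reward of a density $\nu$ is $-\lambda\,\KL(\nu\|\cN(0,\lambda))\leq0$, and it equals $-m^2/2$ for $\nu=\cN(m,\lambda)$. The constant policy $\cN(0,\lambda)$ is admissible, so $V\equiv0$.

\begin{proposition}\label{prop:LQ}
In the model \eqref{eq:LQ}, both pairs below satisfy Assumption \ref{assumption} and have $\mu_*=1$.

(i) For $v_\theta\equiv-m^2/2$ and $\pi_\phi(x,\cdot)=\cN(m,\lambda)$, condition \eqref{eq:verification} holds and the upper bound in \eqref{eq:suboptimality} is attained.

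(ii) For $v_\theta(x)=-(x^2+1)/2$ and $\pi_\phi(x,\cdot)=\cN(-x,\lambda)$, we have $\pi_\phi\in\cU_\theta(x)$ and $\cA\equiv\cE\equiv\cR\equiv0$, but $V(x)-J(x,\pi_\phi)=(x^2+1)/2>0$.
\end{proposition}

\begin{proof}
In both cases the actor is Gaussian and $\bH_\theta$ is quadratic in $u$ with $\partial_u^2\bH_\theta=-1$. This gives Assumption \ref{assumption} and $\mu_*=1$.

(i) The critic is constant, so $\cU_\theta(x)=\cU(x)$ and $\bH_\theta=f$. Hence $\cE=0$, $\bV=-m$ and $\cA=m^2$, while $V-J(\cdot,\pi_\phi)=m^2/2$.

(ii) Here $\bH_\theta(x,u)=v_\theta(x)-\kappa-(u+x)^2/2$. Thus $\Gamma[v_\theta]=\pi_\phi$ and $\lambda\ln Z_\theta=v_\theta$, so all three residuals vanish. Under the actor $X_t=x+W_t$, which gives admissibility, (a) and (b). Finally,
\[
J(x,\pi_\phi)=-\frac12\int_0^\infty e^{-t}(x^2+t)\,dt=-\frac{x^2+1}2.\qedhere
\]
\end{proof}

The pair in (ii) also meets the growth, ellipticity and confinement requirements of \citet[Assumption 2]{feng2026}, the last because $\bH_\theta\leq|\kappa|-u^2/4$. Their condition (c) is trivial for it. What fails is transversality along the optimal policy, under which $dX_t=X_t\,dt+dW_t$ and $e^{-T}\E[v_\theta(X_T)]\to-\infty$. The second half of \eqref{eq:verification} therefore cannot be removed from Theorem \ref{thm:main}, even when all residuals are zero.

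\begin{thebibliography}{99}

\bibitem[Bakry and \'Emery(1985)]{bakry1985}
Bakry, D. and \'Emery, M. (1985), `Diffusions hypercontractives', in \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Mathematics 1123, Springer, 177--206.

\bibitem[Bobkov and Ledoux(2000)]{bobkov2000}
Bobkov, S. G. and Ledoux, M. (2000), `From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities', \emph{Geometric and Functional Analysis} \textbf{10}, 1028--1052.

\bibitem[Brendle(2022)]{brendle2022}
Brendle, S. (2022), `The logarithmic Sobolev inequality for a submanifold in Euclidean space', \emph{Communications on Pure and Applied Mathematics} \textbf{75}, 449--454.

\bibitem[Cabr\'e(2008)]{cabre2008}
Cabr\'e, X. (2008), `Elliptic PDE's in probability and geometry: symmetry and regularity of solutions', \emph{Discrete and Continuous Dynamical Systems} \textbf{20}, 425--457.

\bibitem[Caffarelli(2000)]{caffarelli2000}
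Caffarelli, L. A. (2000), `Monotonicity properties of optimal transportation and the FKG and related inequalities', \emph{Communications in Mathematical Physics} \textbf{214}, 547--563.

\bibitem[Cordero-Erausquin(2002)]{cordero2002}
Cordero-Erausquin, D. (2002), `Some applications of mass transport to Gaussian-type inequalities', \emph{Archive for Rational Mechanics and Analysis} \textbf{161}, 257--269.

\bibitem[Feng and Wang(2026)]{feng2026}
Feng, Q. and Wang, G. (2026), `Amortized score--Hamiltonian policy iteration: a grid-free scheme for relaxed stochastic control problems', arXiv:2610.04285.

\bibitem[Gentil(2008)]{gentil2008}
Gentil, I. (2008), `From the Pr\'ekopa--Leindler inequality to modified logarithmic Sobolev inequality', \emph{Annales de la Facult\'e des Sciences de Toulouse} \textbf{17}, 291--308.

\bibitem[Gross(1975)]{gross1975}
Gross, L. (1975), `Logarithmic Sobolev inequalities', \emph{American Journal of Mathematics} \textbf{97}, 1061--1083.

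\bibitem[Huang et~al.(2025)]{huang2025}
Huang, Y.-J., Wang, Z. and Zhou, Z. (2025), `Convergence of policy iteration for entropy-regularized stochastic control problems', \emph{SIAM Journal on Control and Optimization} \textbf{63}, 752--777.

\bibitem[Jiao et~al.(2026)]{jiao2026}
Jiao, Y., Wu, P., Yang, J. Z., Zhang, R. and Zhou, T. (2026), `Policy and value iteration for entropy-regularized stochastic control', arXiv:2611.34002.

\bibitem[Klartag(2014)]{klartag2014}
Klartag, B. (2014), `Concentration of measures supported on the cube', \emph{Israel Journal of Mathematics} \textbf{203}, 59--80. Numbering as in arXiv:1208.1125.

\bibitem[Ma et~al.(2024)]{ma2024}
Ma, J., Wang, G. and Zhang, J. (2024), `Convergence analysis for entropy-regularized control problems: a probabilistic approach', arXiv:2406.10959.

\bibitem[Otto and Villani(2000)]{otto2000}
Otto, F. and Villani, C. (2000), `Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality', \emph{Journal of Functional Analysis} \textbf{173}, 361--400.

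\bibitem[Sethi et~al.(2024)]{sethi2024}
Sethi, D., \v{S}i\v{s}ka, D. and Zhang, Y. (2024), `Entropy annealing for policy mirror descent in continuous time and space', arXiv:2405.20250.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020), `Reinforcement learning in continuous time and space: a stochastic control approach', \emph{Journal of Machine Learning Research} \textbf{21}(198), 1--34.

\bibitem[Williams and Baird(1993)]{williams1993}
Williams, R. J. and Baird, L. C. (1993), `Tight performance bounds on greedy policies based on imperfect value functions', Technical Report NU-CCS-93-14, Northeastern University.

\bibitem[Zhao et~al.(2023)]{zhao2023}
Zhao, H., Tang, W. and Yao, D. D. (2023), `Policy optimization for continuous reinforcement learning', arXiv:2305.18901.

\end{thebibliography}
\end{document}
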